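# Complete Sets of Safe Actions and Online Repairs for SHACL without Star and Sequence Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static validation certifies that an update action never breaks a SHACL shapes graph. In this paper, we ask whether such actions are enough to manage a graph. For every non-recursive SHACL⁺ shapes graph without star and sequence paths, we compute finitely many validity-preserving actions that lead from any valid graph to any other. If the shapes graph also avoids products of shapes, as plain SHACL does, then each action changes a bounded number of triples and linearly many actions suffice. For satisfiable shapes graphs of the latter kind and data of bounded degree, we obtain a polynomial-time online repair algorithm. It maintains a valid graph whose distance from the data is within a constant factor of the minimum, and it changes only constantly many triples per update. The constants depend on the shapes graph, the vocabulary and the degree bound. Finally, we show that the necessary action size is doubly exponential in the worst case, that bounded changes no longer suffice with products or sequence paths, and that the dependence on the degree is unavoidable.

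## 1 Introduction

SHACL [1] is the W3C language for integrity constraints on RDF data. A *shapes graph* states conditions on nodes and says which nodes must meet them. Since data changes, validity has to be maintained over time. Ahmetaj, Konstantinidis, Ortiz, Pareti and Šimkus [2] proposed to do this by *static validation*: an action with parameters is verified once, for all valid graphs. They proved this problem decidable for their extension SHACL⁺ when paths use neither star nor composition.

Their result tells us which actions are safe. It leaves open whether an application can live with safe actions alone, since every finite set of them might leave some valid graphs unreachable. It also leaves open a difficulty that motivates their work: how to return to a valid state when updates do cause violations.

Consider a hospital roster in which each nurse covers two wards and each ward has three nurses:

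$$
\begin{aligned}
\mathsf{NurseShape}&\leftrightarrow\ {=_2}\,\mathit{covers}\ \wedge\ \forall \mathit{covers}.\mathit{Ward},\\
\mathsf{WardShape}&\leftrightarrow\ {=_3}\,\mathit{covers}^-\ \wedge\ \forall \mathit{covers}^-.\mathit{Nurse}.
\end{aligned}
$$

The targets are all nurses and all wards. Suppose that a large connected roster is to be loaded. A valid part of it that contains one nurse must contain that nurse's wards, then their nurses, and eventually everything. Hence the insertion cannot be cut into small valid batches. Small steps become possible if we allow temporary triples: we can add three nurses and two wards at a time, and then exchange assignments in pairs. We show that this phenomenon is general. It persists under negation, nesting, inverse properties, qualified counting and named nodes.

Specifying the valid states of a database by parameterized transactions goes back to Abiteboul and Vianu [3]. In model-driven engineering, generating grammars and complete sets of consistency-preserving edit rules have been derived for multiplicity constraints [4,5]. In combinatorics, the prototypes are Ryser's switching theorem [6] and Markov bases [7], which are combined in [8] for graphs with prescribed edge curvatures. For description logics, plan existence with a *given* set of actions is undecidable [9]. SHACL repairs have been studied for a fixed data graph [10,11], and recent static analysis concerns satisfiability and implication [12]. On graphs of bounded degree, first-order violations can be *detected* in constant time per update [13]. We know of no earlier completeness theorem, and no online repair guarantee, for constraints as expressive as those considered here.

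We call a non-recursive SHACL⁺ shapes graph *simple* if it has no star and no composition. It is *sparse* if, in addition, its only products of shapes are single pairs of nodes. Our contributions are:

∘ For every sparse shapes graph there is a number $k$ such that any two valid graphs are joined by linearly many valid graphs, with at most $k$ triples changed per step. If one of the two has bounded degree, the number of steps is linear in their *difference* (Theorem 1).

∘ Every simple shapes graph has a computable finite set of preserving actions that connects all its valid graphs (Theorem 2). This covers the whole decidable fragment of [2]. In the sparse case, stored annotations allow each step to be checked with constantly many lookups, at any degree (Proposition 1).

∘ For satisfiable sparse shapes graphs and data of bounded degree, minimum repairs can be approximated within a constant factor in polynomial time. Such repairs can be maintained online with constantly many changes per update (Theorems 3 and 4). Repairs may insert or delete arbitrary triples.

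∘ We show that $k$ must be doubly exponential in general, that no $k$ need exist with products or sequence paths, and that the degree cannot be ignored (Theorem 5).

Our proofs build on the model theory of two-variable logic. The three sorts of edges and the auxiliary colouring in Section 4 adapt Pratt-Hartmann's analysis of counting quantifiers [14]; see also [15]. The anchors of Section 5 resemble the kings and court of [16]. Those works construct a model with given statistics. Here we must transform one given graph into another, keep every intermediate graph valid, and leave most of their common part alone.

## 2 SHACL Validation

In this section, we recall the fragment of SHACL⁺ that we use, following [2].

**RDF Graphs.** Fix a finite set $\Sigma$ of class and property names. A *graph* is a finite set of atoms $B(a)$ and $p(a,b)$, with $B,p\in\Sigma$ and $a,b$ from an infinite set of nodes. The distance $d(G,H)$ is the size of the symmetric difference $G\triangle H$.

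**Syntax.** Paths and shapes are given by

$$
E::=p\mid p^-\mid(\phi,\phi)\mid E\cup E\mid E\setminus E,\qquad
\phi::=\top\mid \mathsf s\mid B\mid c\mid\phi\wedge\phi\mid\neg\phi\mid{\geq_n}E.\phi,
$$

where $\mathsf s$ is a shape name, $c$ is a node and $n\geq1$. We use the usual abbreviations $\vee,\exists,\forall,=_n$ and omit the qualifier $\top$. A *simple shapes graph* $\mathcal S$ consists of non-recursive definitions $\mathsf s\leftrightarrow\phi$ and a Boolean combination of targets $(\phi,\mathsf s)$. It is *sparse* if each product $(\phi_1,\phi_2)$ in it is a pair $(a,b)$ of nodes.

The remaining shapes of [2] are abbreviations here:

- $E=p$ stands for $\neg\exists((E\setminus p)\cup(p\setminus E))$;
- $\mathit{disj}(E,p)$ stands for $\neg\exists(p\setminus(p\setminus E))$;
- $\mathit{closed}(P)$ is the conjunction of $\neg\exists p$ over the properties $p\in\Sigma\setminus P$.

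**Semantics.** Let $K$ be the set of nodes occurring in $\mathcal S$. We call them *named*, and write $U(G)$ for the set of *unnamed* nodes occurring in $G$. Shapes are evaluated over $K\cup U(G)$. A product denotes the Cartesian product of its two shapes, and $c$ holds only at $c$. The shape ${\geq_n}E.\phi$ holds at the nodes with at least $n$ $E$-successors satisfying $\phi$. The other clauses are as expected. A target $(\phi,\mathsf s)$ is true if every node satisfying $\phi$ satisfies $\mathsf s$. A graph is *valid* if the Boolean combination of targets is true.

Two distinct unnamed nodes are *neighbours* if they occur in a common atom. All atoms between them together form one *edge*. The *degree* of a graph is the largest number of neighbours of a node. Atoms that mention a named node therefore do not contribute to the degree.

Throughout, $\mathcal S$ and $\Sigma$ are fixed. The constants in $O(\cdot)$ and the polynomials in time bounds depend only on them. We write $r\geq1$ for a bound on the nesting depth of $\geq_n$ after shape names are unfolded, and $m\geq1$ for a bound on the numbers $n$ in $\mathcal S$. Degree bounds $\Delta$ are at least 1.

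## 3 Updating RDF Graphs

**Actions.** The basic actions of [2] are $B\oplus\phi$, $B\ominus\phi$, $p\oplus E$ and $p\ominus E$. They add the extension of $\phi$ or $E$ to a class or property, or remove it. Actions can be composed, and $\mathcal S'?\alpha$ executes $\alpha$ only if the graph validates $\mathcal S'$. Variables may stand in place of nodes, and a *ground instance* replaces them by nodes.

A ground instance is executed over the fixed domain consisting of $K$, $U(G)$ and the nodes it mentions, which may be fresh. Afterwards, unnamed nodes that occur in no atom disappear. An action is *preserving* if all its ground instances map valid graphs to valid graphs.

**Regression.** For a sequence $\beta$ of basic actions, $tr_\beta(\mathcal S')$ is obtained by going through $\beta$ backwards and substituting $B\vee\phi$, $B\wedge\neg\phi$, $p\cup E$ or $p\setminus E$ for the updated name. Over a fixed domain, the result of $\beta$ validates $\mathcal S'$ if and only if its input validates $tr_\beta(\mathcal S')$ [2, Theorem 1].

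Let $\mathit{act}$ be the disjunction of all $c\in K$, all classes of $\Sigma$, and all $\exists p$ and $\exists p^-$ with $p\in\Sigma$. Obtain $\mathcal S^{act}$ by conjoining $\mathit{act}$ to $\phi$ in every target $(\phi,\mathsf s)$ and every shape ${\geq_n}E.\phi$ of $\mathcal S$. This shapes graph ignores the nodes that are about to disappear. Hence the *guarded action*

$$\widehat\beta\;=\;tr_\beta(\mathcal S^{act})\,?\,\beta$$

executes $\beta$ exactly when the result is valid. In particular, it is preserving.

**Definition 1.** A set of preserving actions over $\Sigma$ is *complete* if every valid graph can be turned into every other by a sequence of its ground instances. A *$k$-route* is a sequence of valid graphs in which consecutive graphs have distance at most $k$. Its *length* is its number of steps.

## 4 Capturing Validity Locally

In this section, $\mathcal S$ is sparse. We attach to each node a bounded amount of information that explains which shapes it satisfies. We then identify changes that leave this explanation intact.

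Let $\Phi$ contain all subshapes of $\mathcal S$, the shape $\top$, and all $\exists p$ and $\exists p^-$ with $p\in\Sigma$. The *base* of a graph is its set of atoms with only named nodes. The *label* of an unnamed node $v$ is the set of atoms whose only unnamed node is $v$, with $v$ replaced by a placeholder. A base, label or edge has at most $\ell=|\Sigma|(|K|+2)^2$ atoms.

A change at a named node can affect the shapes of all nodes. We isolate this effect as follows. A *state* is a set $\gamma\subseteq K\times\Phi$, and $st(G)$ is the state listing the shapes that the named nodes satisfy in $G$. To evaluate shapes *under $\gamma$*, we read their values at named nodes from $\gamma$ and apply the usual clauses at unnamed nodes. Under $st(G)$, this is the ordinary evaluation.

Fix a nonempty set $\Gamma$ of states and put $D=m|\Gamma||\Phi|$. A *colour* consists of a label and a subset of $\Gamma\times\Phi$. The *actual colour* of $v$ consists of its label and all $(\gamma,\phi)$ such that $v$ satisfies $\phi$ under $\gamma$.

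Let $e(v,w)$ be the set of properties and inverse properties leading from $v$ to $w$. The *kind* of a neighbour $w$ at $v$ is the pair of $e(v,w)$ and the colour of $w$. A *test* is a pair $(\gamma,{\geq_n}E.\phi)$ in $\Gamma\times\Phi$. It *counts* $w$ at $v$ if, under $\gamma$, the node $w$ is an $E$-successor of $v$ satisfying $\phi$. This can be read from the kind of $w$ and the colour of $v$. A kind is *harmless* for a colour if that colour contains every test that counts the kind.

**Definition 2.** A *marking* gives each unnamed node $v$ a colour and at most $D$ *selected* neighbours, subject to two conditions.

- **(M1)** The colour contains the label of $v$. It contains $(\gamma,\phi)$ exactly when the semantic clause for $\phi$ holds at $v$, where subshapes are read from $\gamma$ and from the assigned colours, and unselected neighbours of $v$ are not counted.
- **(M2)** The kind of every unselected neighbour of $v$ is harmless for the colour of $v$.

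Note that (M1) depends only on the label of $v$, its colour, and the multiset of its selected kinds. We say that two numbers *agree up to $m$* if they are equal or both at least $m$.

**Lemma 1.**

(a) *Every graph has a marking, and every marking assigns the actual colours.*

(b) *Let $G$ be valid with $st(G)\in\Gamma$. Suppose that $G'$ has the same base and that, for each colour, the numbers of nodes of that colour in $G$ and $G'$ agree up to $m$. Then $G'$ is valid and $st(G')=st(G)$.*

*Proof.* (a) Assign the actual colours. For each test that is false at $v$, select all neighbours that it counts; there are fewer than $m$. For each true test with number $n$, select $n$ counted neighbours, or all of them if there are fewer. This is a marking.

Conversely, take any marking. A test in the colour of $v$ stays true when the unselected neighbours are counted too. By (M2), any other test counts no unselected neighbour. The assigned colours therefore satisfy the full semantic clauses. These have a unique solution, because $\mathcal S$ is non-recursive.

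(b) Let $\gamma=st(G)$. We show by induction on shapes that ordinary evaluation in $G'$ coincides with evaluation under $\gamma$. At unnamed nodes this follows directly from the induction hypothesis. At a named node, the only case that needs an argument is ${\geq_n}E.\phi$. The named successors satisfying $\phi$ are determined by the base and $\gamma$. The unnamed ones form a union of colour classes, with the same colours in both graphs. So the two counts agree up to $m\geq n$.

Thus $st(G')=\gamma$. Since the same colours occur in both graphs, the same targets are true. ∎

**Links and Ports.** An edge of a marked graph is a *link* if its endpoints select each other. It is an *arrow* $v\to w$ if only $v$ selects $w$, and it is *idle* if neither endpoint selects the other.

A node has at most $D$ links, so at most $D^2$ other nodes lie within two links of it. We give each node a *shade* in $\{0,\dots,D^2\}$ so that distinct nodes within two links have different shades. Any partial assignment with this property extends greedily.

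A link between $v$ and $w$ gives $v$ a *port*, which records the colour and shade of $v$, the set $e(v,w)$, and the colour and shade of $w$. It gives $w$ the *opposite* port. By the choice of shades:

(∗) The ports of a node lead to pairwise different shades, all different from its own. Hence no way of joining ports to opposite ports creates a loop or two links between the same nodes.

**Moves.** We use four operations on marked graphs.

1. *Drop* an idle edge.
2. *Redirect* an arrow $v\to w$ to a node $w'\neq v$ that has the colour of $w$ and is not a neighbour of $v$. The new arrow carries the same properties.
3. *Switch* two links $vw$ and $v'w'$ that give $v$ and $v'$ the same port, replacing them by $vw'$ and $v'w$. Neither new pair may already carry an arrow or an idle edge.
4. *Remove* a set of nodes that no outside node selects, together with all atoms mentioning them.

Each surviving node keeps its label, colour, selected kinds and ports. The only new unselected neighbour arises in move 2, and it is harmless because $w$ and $w'$ have the same colour. Thus moves produce markings, and by Lemma 1(a) they preserve the actual colours. No node disappears by accident: since $\Phi$ contains all $\exists p$ and $\exists p^-$, a node with an empty label selects some neighbour.

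**Example 1.** In the roster, a nurse falsifies ${\geq_3}\mathit{covers}$ and a ward falsifies ${\geq_4}\mathit{covers}^-$. Every assignment is therefore a link. If nurses must also report to some manager, a manager may have arbitrarily many edges. All but $D$ of them are incoming arrows or idle.

A set of nodes is *balanced* if each port occurs in it as often as its opposite. The set $U(G)$ is balanced. Let $q$ be the number of pairs of opposite ports, and put $b=(2q+1)^q$. A *block* is a balanced set of at most $b$ nodes. The next lemma is a standard use of the Steinitz lemma; compare [17].

**Lemma 2.** *Every balanced set can be partitioned into blocks in polynomial time.*

*Proof.* Orient each pair of opposite ports. A node then determines a vector in $\{-1,0,1\}^q$, and a set is balanced exactly when its vectors sum to zero. By the Steinitz lemma [18], vectors of norm at most 1 in a $q$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $q$. For the maximum norm, there are $b$ possible integer partial sums.

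In a balanced set with more than $b$ nodes, two nonempty prefixes therefore have the same sum. The nodes between them form a proper nonempty balanced subset, and its complement is balanced too. Induction gives the partition. To compute one, repeatedly find a nonempty block by exhaustive search and remove it. ∎

For graphs $G$ and $H$, let $Y_0$ be the set of unnamed nodes occurring in $G\triangle H$. Let $Y_i$ be the set of nodes within $i$ edges of $Y_0$ in $G\cup H$.

**Lemma 3.** *An unnamed node of $G\cup H$ outside $Y_r$ occurs in both graphs and has the same colour in both. Moreover, if $J$ has degree at most $\Delta$ and $\delta=d(G,J)+d(H,J)$, then $|Y_i|\leq2\delta(\Delta+1)^i$.*

*Proof.* A node outside $Y_0$ occurs in the same atoms in both graphs. By induction on $i$, a node outside $Y_i$ satisfies the same shapes of depth at most $i$ in both graphs, under every state.

Let $Y'$ be the set of unnamed nodes occurring in $G\triangle J$ or $H\triangle J$. It has at most $2\delta$ elements and contains $Y_0$. It also contains both endpoints of every edge of $G\cup H$ that is absent from $J$. A walk from $Y_0$ thus uses only edges of $J$ after its last visit to $Y'$, which gives the bound. ∎

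## 5 Bounded Updates between Arbitrary Valid Graphs

We now prove the central result. The auxiliary graph $J$ in its statement is needed in Section 6. Taking $J=G$ bounds the length in terms of $d(G,H)$.

**Theorem 1.** *Let $\mathcal S$ be sparse. There is a computable number $k$, at most doubly exponential in the size of $\mathcal S$ and $\Sigma$, with the following property. Given valid graphs $G$ and $H$, one can compute in polynomial time a $k$-route from $G$ to $H$ whose length is*

(i) *$O(|G|+|H|)$, and*

(ii) *$O\big(\Delta^{r+4}(d(G,J)+d(H,J))\big)$ for every graph $J$, valid or not, of degree at most $\Delta$.*

*Proof.* Assume $G\neq H$ and let $\Gamma=\{st(G),st(H)\}$. We find a balanced common part $Z$, close it off in the same way in both graphs, and shrink the rest of each graph to bounded size. A single step then joins the two results.

*Compatible markings.* Take any marking and shades for $G$. By Lemma 3, a node outside $Y_{r+1}$ has the same colour, neighbours and kinds in both graphs. Let it make the same selection in $H$, and complete the marking of $H$ as in Lemma 1.

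Let $Q$ be the set of unnamed nodes of $G\cup H$ outside $Y_{r+2}$. An edge with an endpoint in $Q$ has the same status in both graphs. So two nodes of $Q$ within two links in $H$ are also within two links in $G$. We may therefore keep the shades of $Q$ and extend them greedily to $H$. Now a node outside $Y_{r+3}$ has all its neighbours in $Q$, and it has the same links, arrows, idle edges and ports in both graphs.

*Anchors.* For each colour, choose $D$ nodes of that colour from each of $Q$, $U(G)$ and $U(H)$, or all of them if there are fewer. Call the chosen nodes *anchors*, and let $A_0$ be their set. Let $A_{i+1}$ consist of $A_i$ and all nodes that its members select in $G$ or in $H$. If there are $N$ colours, then

$$|A_3|\leq a_*:=3DN(2D+1)^3.$$

*The common part.* Put $X=Y_{r+3}\cup A_3$. Partition $U(G)$ into blocks, and let $Z$ be the union of the blocks disjoint from $X$. Then $Z$ is balanced in both graphs. Hence $P_G=U(G)\setminus Z$ is balanced in $G$, and $P_H=U(H)\setminus Z$ is balanced in $H$. Since $|P_G|\leq b|X|$ and $P_H\subseteq P_G\cup Y_0$, both sets have at most $(b+1)|X|$ nodes.

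The links that leave $Z$ are the same in both graphs. Let $F$ be the set of their endpoints in $Z$. As $Z$ is balanced, the ports that these links give to $F$ can be matched in opposite pairs. Fix one such matching $\mu$.

We now transform $G$, and we treat $H$ in the same way. Write $P=P_G$ and $W=P\cup F$, so that $|W|\leq(D+1)|P|$. Partition $P$ into blocks, and let $C$ be the union of those that meet $A_3$. Then $A_3\cap U(G)\subseteq C$ and $|C|\leq ba_*$.

*Step 1.* Drop, one at a time, all idle edges with an endpoint in $W$.

*Step 2.* Redirect to an anchor, one at a time, each arrow $v\to w$ with $v\notin A_1$ and $w\in W\setminus A_0$.

To see that this is possible, note that $w$ is not an anchor, so there are $D$ anchors of its colour. They lie in $P$ and thus have no idle edges. They differ from $v$ and do not select it, because $v\notin A_1$. Finally, $v$ selects at most $D-1$ of them, because it also selects $w$. So one of them is not a neighbour of $v$.

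If $v\in Z$, then $w\in Q$, and the same argument gives an anchor in $Q$. For such $v$ we use anchors in $Q$ and make the same choices in $G$ and $H$. After this step, every arrow that ends in $W$ ends in $A_2$.

*Step 3.* Call a link *frozen* if it has an endpoint in $A_2$. Both its endpoints then lie in $A_3$, and hence in $C$. Call a port *loose* if its link has an endpoint in $P$ and is not frozen. All loose ports belong to nodes of $W\setminus A_2$, and there are no arrows or idle edges between such nodes.

Choose a target matching of the loose ports. On $F$, use $\mu$. In each block of $P\setminus C$ all ports are loose, and we match them within the block. Match the loose ports of $C$ within $C$; this is possible because $C$ is balanced and contains both ends of every frozen link.

Suppose the target joins a port of $v$ to a port of $w'$, while these ports currently lie on different links $vw$ and $v'w'$. Switch these links. By (∗) and the absence of arrows and idle edges, the switch is allowed. It creates a target link and destroys none. After at most $D|P|$ switches, the target matching is in place.

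*Step 4.* Remove the blocks of $P\setminus C$ one at a time. Each is closed under links and has neither incoming arrows nor idle edges. So its removal is a move, and it deletes at most $b$ labels and $bD$ edges.

*Validity.* All moves preserve the base and the colours of surviving nodes. The anchors survive, so all colour counts are preserved up to $D\geq m$. By Lemma 1(b), every intermediate graph is valid.

*Joining the two halves.* Let $G^*$ and $H^*$ be the results. They have the same labels on $Z$. They have the same idle edges, namely the original ones inside $Z\setminus F$. They also have the same edges selected by nodes of $Z$, because we used $\mu$ and the same redirections. Every other atom of either graph belongs to its base, to the label of a node in its set $C$, or to an edge selected by such a node. Hence

$$d(G^*,H^*)\leq k:=2\ell\,\big(1+ba_*(D+1)\big).$$

Each move above also changes at most $k$ atoms. The route goes from $G$ to $G^*$, then to $H^*$, and then backwards to $H$. Since $|\Gamma|\leq2$, the numbers $N$, $D$ and $q$ are at most exponential, so $k$ is at most doubly exponential.

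*Length.* Steps 1 and 2 use at most one move for each edge of $G$ that meets $W$. Steps 3 and 4 use at most $(D+1)|P|$ moves. This gives (i). For (ii), let $\delta=d(G,J)+d(H,J)\geq1$. By Lemma 3, $|X|$ and hence $|W|$ are $O(\Delta^{r+3}\delta)$. At most $\Delta|W|+\delta$ edges of $G$ meet $W$, and the bound follows. All choices can be made in polynomial time. ∎

Steps 1–4 can also be applied to one valid graph alone, with $Z=\emptyset$. This gives the following consequence.

**Corollary 1.** *Let $\mathcal S$ be sparse and let $G$ be valid with $st(G)\in\Gamma$. There is a valid graph with at most $ba_*$ unnamed nodes that has the same base and state as $G$, and the same colour counts up to $D$.*

We can now answer the question of completeness.

**Theorem 2.** *For every simple $\mathcal S$ one can compute a finite complete set of preserving actions without star and composition. Each ground instance changes only atoms that mention one of its nodes. Two valid graphs with at most $n\geq1$ nodes are joined by $O(n^2)$ instances. If $\mathcal S$ is sparse, each instance changes at most $k$ atoms, and the bounds of Theorem 1 hold for the number of instances.*

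*Proof.* Let $\mathcal S$ be sparse. Take $\widehat\beta$ for every sequence $\beta$ of at most $k$ basic actions of the forms $B\oplus x$, $B\ominus x$, $p\oplus(x,y)$ and $p\ominus(x,y)$, with variables among $x_1,\dots,x_{2k}$. These finitely many actions are preserving. Every step of a $k$-route is performed by a ground instance of one of them, so Theorem 1 applies. The case of arbitrary products is proved in the Appendix. ∎

The guards of these actions may inspect a large part of the graph. For sparse $\mathcal S$, this can be avoided by storing a marking. A *lookup* returns the colour and selection of a node, the next node of a given colour, or the next atom matching a triple pattern.

**Proposition 1.** *Let $\mathcal S$ be sparse and let $\Gamma$ be the set of all states. There is a procedure that accepts or rejects a proposed change of bounded size to a marked valid graph, using $O(1)$ lookups. It accepts only changes that yield a marked valid graph. From any marking of a valid graph, every valid graph can be reached by accepted changes, within the length bounds of Theorem 1.*

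The proof is in the Appendix.

## 6 Repairs under Updates

We now allow the data to become invalid. Let $\mathcal S$ be sparse and satisfiable. Write $\mathit{opt}(J)$ for the least distance from $J$ to a valid graph of any degree.

**Theorem 3.** *Let $\mathcal S$ be sparse and satisfiable. Given a graph $J$ of degree at most $\Delta$, one can compute in polynomial time a valid graph $\mathit{rep}(J)$ with*

$$d(J,\mathit{rep}(J))=O(\Delta^{r+2})\cdot\mathit{opt}(J).$$

*Proof.* If $J$ is valid, return it. Otherwise, consider each valid graph $M$ within the size bound of Corollary 1 for a single state. Up to renaming unnamed nodes, there are finitely many. We build a candidate from each and return the one closest to $J$.

Rename the unnamed nodes of $M$ apart from $J$, and mark both graphs with $\Gamma=\{st(M)\}$. Call $v\in U(J)$ *good* if

1. $M$ has at least $m$ nodes of the colour of $v$, and
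2. for each colour, $M$ has at least as many nodes of that colour as $v$ has arrows to nodes of that colour.

Partition $U(J)$ into blocks. Let $Z$ be the union of the blocks that contain only good nodes, and put $P=U(J)\setminus Z$. Let $F$ be the set of nodes of $Z$ linked to $P$.

The candidate is obtained from $J$ as follows. Replace the base by that of $M$, and add the rest of $M$. Drop the idle edges that meet $F$. Redirect the arrows from $Z$ into $P\cup F$ to nodes of $M$ of the same colour, using different targets for the arrows of one source; condition 2 permits this. Delete $P$ with all its atoms. Finally, join the freed ports of $F$ in opposite pairs. This is possible because $Z$ is balanced, only links remain inside $F$, and (∗) holds.

Every remaining node keeps its label and its selected kinds, and its unselected neighbours are harmless. So the candidate is marked with the old colours. By condition 1, its colour counts agree with those of $M$ up to $m$. By Lemma 1(b), it is valid. Since $|F|\leq D|P|$, its distance from $J$ is $O(\Delta|P|+1)$.

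It remains to bound $|P|$ for one choice of $M$. Let $H$ be a closest valid graph, and let $M$ be given by Corollary 1 for $H$. Consider the sets $Y_i$ for the pair $J,H$. By Lemma 3, a node $v\in U(J)$ outside $Y_{r+1}$ and all its neighbours occur in $H$ with unchanged colours. As $v$ has at most $D$ outgoing arrows, it satisfies condition 2. It violates condition 1 only if it is one of fewer than $m$ nodes of its colour in $H$. Therefore

$$|P|\leq b\,(|Y_{r+1}|+mN)=O(\Delta^{r+1})\cdot\mathit{opt}(J),$$

by Lemma 3 and $\mathit{opt}(J)\geq1$. ∎

Recomputing $\mathit{rep}(J)$ after each update could change many triples at once. Theorem 1 lets us move gradually from one repair to the next. The scheduling idea comes from dynamic matching, where Gupta and Peng use lazy recomputation [19] and Solomon and Solomon use gradual transformations to bound the number of changes [20].

**Theorem 4.** *Let $\mathcal S$ be sparse and satisfiable, and let $\Delta$ be given. There is an online algorithm that reads graphs $J_0,J_1,\dots$ of degree at most $\Delta$ with $d(J_{t-1},J_t)\leq1$ and, after reading $J_t$, outputs a valid graph $R_t$ such that*

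(i) *$d(R_t,J_t)=O(\Delta^{2r+6})\cdot\mathit{opt}(J_t)$, so that $R_t=J_t$ whenever $J_t$ is valid;*

(ii) *for $t\geq1$, the graph $R_t$ is reached from $R_{t-1}$ by a $k$-route of length $O(\Delta^{3r+8})$.*

*The time per update is polynomial in the size of the largest graph read so far.*

*Proof.* Let $a=O(\Delta^{r+2})$ and $L=O(\Delta^{r+4})$ be positive integers bounding the factors in Theorem 3 and Theorem 1(ii). We divide time into phases, starting at $t_0=0$. At time $t_i$, compute

$$H_i=\mathit{rep}(J_{t_i}),\qquad h_i=\max\Big(1,\Big\lfloor\frac{d(H_i,J_{t_i})}{2a}\Big\rfloor\Big),\qquad t_{i+1}=t_i+h_i.$$

In phase 0, output $H_0$. In phase $i\geq1$, compute the route of Theorem 1 from $H_{i-1}$ to $H_i$. Spread its steps evenly over the $h_i$ outputs of the phase, so that the last output is $H_i$.

Put $o_i=\mathit{opt}(J_{t_i})$. Since $o_i\leq d(H_i,J_{t_i})\leq ao_i$, we have

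$$o_i/(4a)\leq h_i\leq\max(1,o_i/2).$$

An update changes $\mathit{opt}$ by at most 1, so $o_{i-1}\leq o_i+h_{i-1}$. It follows that $o_{i-1}\leq2o_i+1$ and $h_{i-1}\leq o_i+1$. Hence

$$d(H_{i-1},J_{t_i})+d(H_i,J_{t_i})\leq ao_{i-1}+h_{i-1}+ao_i\leq4a(o_i+1).$$

By Theorem 1(ii) with $J=J_{t_i}$, the route has length at most $4aL(o_i+1)$. As $o_i+1\leq5ah_i$, each output advances by at most $20a^2L$ steps. This proves (ii).

If $h_i=1$, the only output of the phase is $H_i$, and (i) follows from Theorem 3. Otherwise $2\leq h_i\leq o_i/2$, so $\mathit{opt}(J_t)\geq o_i/2$ throughout the phase. Moreover,

$$d(R_t,J_t)\leq4kaL(o_i+1)+ao_i+h_i=O(aL)\cdot o_i.$$

This proves (i). ∎

By Theorem 2, all changes to the maintained graph $R_t$ can be made through one finite set of preserving actions.

## 7 Lower Bounds

In this section, we examine the size of $k$ and the hypotheses of Theorems 1 and 4.

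**Theorem 5.**

(a) *There are sparse shapes graphs of size polynomial in $n$ whose valid graphs are connected by $k$-routes only if $k\geq2^{2^n}-1$.*

(b) *There is a simple shapes graph whose valid graphs are not connected by $k$-routes for any $k$.*

(c) *The same holds for a plain SHACL shapes graph with sequence paths, all of whose valid graphs have degree at most 6.*

(d) *For some sparse shapes graph, the factors depending on $\Delta$ in Theorem 1(ii) and Theorem 4(ii) must be $\Omega(\Delta)$.*

*Proof.* (a) We use the familiar counter construction; compare [21]. Let classes $B_1,\dots,B_n$ encode a value below $2^n$. Require the following of every node in a class $A$:

- all its $p$-successors are in $A$ and have the next value;
- it has at least two $p$-successors unless its value is maximal;
- it has at most one $p$-predecessor, and it has one in $A$ unless its value is 0.

These conditions have polynomial size. The empty graph and the full binary tree of depth $2^n-1$ are valid. A valid graph with an $A$-node has one of value 0, and hence at least $2^i$ of each value $i$. So the step that inserts the first $A$-atom inserts at least $2^{2^n}-1$ of them.

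(b) Require $(A,A)=p$ at every node. A valid graph with $j$ nodes in $A$ has exactly $j^2$ $p$-atoms. A step from $j\leq k$ to $j>k$ therefore changes more than $k$ atoms.

(c) Let $\Sigma=\{f,g,p\}$, and target all subjects and objects of these properties. Require exactly one successor along each of $f,f^-,g,g^-$, together with $f\cdot g=p$ and $g\cdot f=p$, where $\cdot$ is composition. In a valid graph, $f$ and $g$ are commuting permutations.

Suppose one orbit is the $n\times n$ torus, with $n>4k$. A step of a $k$-route touches at most $2k$ nodes. It leaves more than $n/2$ rows and at least one column untouched. These lie in one orbit of the new graph, which thus has more than $n^2/2$ nodes. A node on an untouched row and an untouched column is fixed by $f^n$ and $g^n$. So this orbit is a quotient of $\mathbb Z_n^2$, and its size divides $n^2$. It is therefore again the $n\times n$ torus. No $k$-route leads from the torus to the empty graph.

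(d) Require $(A\wedge\forall p.A)\vee(\neg A\wedge\forall p.\neg A)$ at every node. Let $G$ be the complete $p$-graph on $n=\Delta+1$ nodes, and let $H$ add all these nodes to $A$. Both graphs are valid, and $d(G,H)=n$.

For $\rho\leq n/4$, every $\rho$-route from $G$ to $H$ contains a graph in which between $n/4$ and $n/2$ of these nodes are in $A$. That graph lacks at least $n^2/4$ atoms of $G$. Hence the route has length at least $n^2/(4\rho)$, which proves the first claim. An online algorithm that reads the $n$ insertions must output $G$ first and $H$ last. By the same estimate, it changes at least $n/4$ atoms in some step. ∎

## 8 Conclusion and Future Work

We have shown that finitely many preserving actions connect all valid graphs, for every shapes graph in the fragment where [2] decides static validation. For sparse shapes graphs, the actions change boundedly many triples. On data of bounded degree, they can also follow an arbitrary update stream while staying within a constant factor of a minimum repair.

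Our routes use temporary triples, which the roster example shows to be necessary. Applications may wish to restrict which triples can be invented or removed, as in [10,11], and our results do not cover such restrictions. The main open case is reachability: we do not know whether Theorem 1 extends to shapes $\exists E^*.\phi$ in the presence of counting. It would also be useful to compute small complete sets of actions for the shapes graphs found in practice.

## Appendix

**Proof of Theorem 2 for arbitrary products.** Let $G$ be valid and put $\Gamma=\{st(G)\}$. We now regard *any* two distinct unnamed nodes as neighbours, allowing $e(v,w)=\emptyset$.

Every $E$-successor of an unnamed node $v$ is again a named node, a neighbour, or $v$ itself. Whether a test counts a neighbour is still determined by its kind and the colour of $v$, because $\Phi$ contains the shapes inside products. So Definition 2 and Lemmas 1 and 2 apply with the same proofs. A node with an empty label still selects a neighbour with which it shares an atom.

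Replace the first three moves by the following.

1. On an idle pair, overwrite $e(v,w)$ with any value for which both resulting kinds are harmless.
2. To redirect $v\to w$ to a node $w'$ of the same colour, where $vw'$ is idle, exchange $e(v,w)$ and $e(v,w')$.
3. To switch $vw$ and $v'w'$, where $vw'$ and $v'w$ are idle, exchange $e(v,w)$ with $e(v,w')$, and $e(v',w')$ with $e(v',w)$.

In moves 2 and 3, each new idle pair inherits its value from an idle pair with the same colours. Thus all three moves preserve markings. Each changes $O(1)$ atoms.

Whether a value is allowed on an idle pair depends only on the sets $\Psi,\Psi'\subseteq\Phi$ of shapes satisfied by its two nodes. For each ordered pair $(\Psi,\Psi')$ that has an allowed value, fix one as its *default*.

Run Steps 2–4 of Theorem 1 on $G$ alone, with $Z=\emptyset$. The arguments given there show that the pairs needed for redirections and switches are selected by neither endpoint, so they are idle. Before removing a block, overwrite each idle pair from the block to another remaining unnamed node with its default. After $O(n^2)$ moves we reach a graph of bounded size, and all intermediate graphs are valid with state $st(G)$. Do the same for $H$, and join the two results by one step of bounded size.

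Steps of bounded size are expressed by actions as in the sparse case. To remove a block, apply $B\ominus x$, $p\ominus(x,\top)$ and $p\ominus(\top,x)$ for each of its nodes $x$ and all $B,p\in\Sigma$.

It remains to express the insertion of a block $x_1,\dots,x_j$, where $j\leq b$. Let $\nu=\neg x_1\wedge\dots\wedge\neg x_j$. For $\phi\in\Phi$, obtain $\phi^\nu$ by unfolding shape names and conjoining $\nu$ to the qualifier of every $\geq_n$, including those inside products. For $\Psi\subseteq\Phi$, put

$$\theta_\Psi=\nu\wedge\bigwedge_{c\in K}\neg c\wedge\bigwedge_{\phi\in\Psi}\phi^\nu\wedge\bigwedge_{\phi\in\Phi\setminus\Psi}\neg\phi^\nu.$$

As long as only atoms mentioning the block have been changed, $\theta_\Psi$ holds exactly at the unnamed nodes of the smaller graph whose set of shapes there is $\Psi$. These nodes have the same shapes in the larger graph, since removal preserves colours and the state.

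Actions $p\oplus(x_i,\theta_\Psi)$ and $p\oplus(\theta_\Psi,x_i)$ therefore insert all default values. What remains to be set are the labels of the block, the pairs inside it, and its at most $bD$ outgoing arrows. This takes boundedly many insertions and deletions of single atoms.

Up to renaming variables, there are finitely many sequences $\beta$ of these forms, and they can be listed from $\mathcal S$. Their guarded versions $\widehat\beta$ form the required set. ∎

**Proof of Proposition 1.** A change modifies at most $k'$ atoms, colours and selections, for a constant $k'$ fixed below. Call a node *recoloured* if it gains, loses or changes its colour. The procedure rejects if a recoloured node has more than $k'$ neighbours before the change. Otherwise, it reads all edges of these nodes.

It then checks that the result is a marking. At the unnamed nodes mentioned in the change, it checks that a node has a colour exactly when it occurs in an atom, and that its selection consists of at most $D$ neighbours. Condition (M1) can fail only at these nodes and at neighbours of recoloured nodes. Each such check reads one label and at most $D$ selected edges. Condition (M2) concerns single edges. It can fail only on an edge whose atoms or selection changed, or that meets a recoloured node. All of this takes $O(1)$ lookups.

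By Lemma 1, the validity of the result is now determined by its base and its colour counts up to $m$. These counts are found by listing up to $m+k'$ nodes of each colour. The procedure accepts if this combination belongs to a valid graph. The finite table of such combinations is computable by Corollary 1.

For reachability, note that the proof of Theorem 1 starts from any marking of $G$. It works for any $\Gamma$ containing both states, with larger constants. Each of its steps modifies boundedly many atoms, colours and selections. Moves 1–3 recolour no node, and a node removed in Step 4 has at most $D$ neighbours.

In the step from $G^*$ to $H^*$, a recoloured node lies outside $Q$. It has no idle edges and is not selected by any node of $Z$, so it has at most $ba_*+D$ neighbours in either graph. For a sufficiently large $k'$, all these steps and their reverses are accepted. ∎
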